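\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\avg}{\frac{1}{|\cA|}\sum_{a}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\rank}{rank}

\title{Learning Model-Reductions by Gradient Descent\\ with Normalized Successor Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

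\begin{document}
\maketitle

\begin{abstract}
Many Reinforcement Learning agents train a representation by gradient descent to predict rewards and its own future, in the hope that it will merge exactly the behaviourally equivalent states.
This paper gives a Successor Feature loss for which this provably happens in every finite MDP, with arbitrary stochastic transitions.
The main idea is to make the latent model orthonormal and to leave the features unconstrained.
If the MDP has $K$ bisimulation classes, then $K$ features are necessary for zero loss.
With $K$ or more features, every second-order stationary point encodes exactly the coarsest Model-Reduction, and gradient descent converges to such a point from almost every initialization.
The result is robust when states are only approximately equivalent.
The same normalization removes all spurious local minima from the Model Feature loss of Lehnert and Littman, at a width independent of the number of states.
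For a one-step loss with horizon $H$, every local minimum with $O(kH^3)$ features predicts reward sequences within a factor $O(H)$ of the best $k$ features, with no structural assumption on the MDP.
Without the normalization, or with orthonormal features in its place, these last two losses can have spurious local minima at every width.
\end{abstract}

In Reinforcement Learning (RL) an agent selects actions, observes how the state of its environment changes, and tries to collect as much reward as possible.
States often differ in ways that never affect rewards.
A Model-Reduction \citep{givan} discards these differences by merging bisimilar states.
Because it records only which states are equivalent, it can be reused in tasks with other rewards and transitions.

\citet{ll18} proposed to learn a Model-Reduction by continuous optimization.
They proved that a partition is a Model-Reduction if its indicator features linearly predict rewards and their own Successor Features (SFs) \citep{dayan,barreto}.
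They then replaced the partition by a real matrix, minimized the prediction error with gradient steps, and observed that the features formed linearly independent clusters.
Whether gradient descent finds a Model-Reduction in general remained open.
The same question stands behind later methods that train an encoder together with a latent reward and transition model \citep{gelada}.

There are two obstacles.
First, real-valued features with zero loss can merge states that are not bisimilar (Section~\ref{sec:mr}).
Second, features that predict themselves perfectly while saying nothing about rewards can form a local minimum (Section~\ref{sec:learning}).

This paper removes both.
We predict the SFs of a fixed nonlinear function of the features, and we require the stacked weights of the latent model to have orthonormal rows.
Every local minimum is then the coarsest Model-Reduction (Section~\ref{sec:sf}).
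The normalization also gives global guarantees for the original loss, and for long horizons in MDPs with no exact reduction (Section~\ref{sec:linear}).
Gradient descent inherits these guarantees (Section~\ref{sec:learning}), and the learned clusters transfer between tasks (Section~\ref{sec:transfer}).

\section{Model Reductions and Invariant Subspaces}\label{sec:mr}

We consider a finite Markov Decision Process (MDP) with states $\cS$, actions $\cA$, transition matrices $P^a$, and discount factor $\gamma\in(0,1)$.
The expected reward vectors $r^a$ have entries in $[-1,1]$ and are not all zero.
A bar denotes an average over actions, so $\bar P$ is the transition matrix of uniform random action selection.
The action-conditional Successor Representation is
\[
\Psi^a=I+\gamma P^a(I-\gamma\bar P)^{-1},\qquad\text{with average}\qquad \bar\Psi=(I-\gamma\bar P)^{-1}.
\]

\begin{definition}[Model-Reduction]
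A subspace of $\R^{\cS}$ is \emph{closed} if it contains every $r^a$ and is invariant under every $P^a$.
A partition of $\cS$ is a \emph{Model-Reduction} if the functions that are constant on its blocks form a closed subspace.
\end{definition}

Equivalently, states in one block have equal rewards and equal probabilities of entering each block.
Every Model-Reduction refines a unique coarsest one, whose blocks are the \emph{bisimulation classes} \citep{givan}.
We write $K$ for the number of classes, $\Phi_\star\in\{0,1\}^{|\cS|\times K}$ for their partition matrix, and $\cV_\star$ for its column space.

The smallest closed subspace is
\[
\cV_{\rm lin}=\operatorname{span}\{P^{a_1}\cdots P^{a_{t-1}}r^{a_t}: t\ge1,\ a_1,\dots,a_t\in\cA\}\subseteq\cV_\star .
\]
Its dimension $d$ can be smaller than $K$.
For example, take one action and three absorbing states with rewards $-1$, $0$, and $1$.
Add a fourth state with reward $0$ that moves to the first or the third state with equal probability.
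Then $Pr=r$, so $d=1$ while $K=4$.
The single feature $r$ predicts rewards and its own future exactly, but it merges the two states with reward $0$, which are not bisimilar.

\subsection{Measuring Prediction Errors}

Fix a distribution $\mu$ on $\cS$ with full support.
For a matrix $X$ with one row $X(s)$ per state, let $\norm{X}^2=\sum_s\mu(s)|X(s)|^2$, where $|\cdot|$ is the Euclidean norm.
Let $\rho$ and $\nu$ be the smallest constants such that, for all $f\in\R^\cS$,
\[
\avg\norm{P^af}^2\le\rho^2\norm{f}^2\qquad\text{and}\qquad\avg\norm{\Psi^af}^2\le\nu^2\norm{f}^2 .
\]
Jensen's inequality gives $\rho^2\le\max_s(\mu\bar P)(s)/\mu(s)$.
A geometric series gives $\nu\le1/(1-\gamma\rho)$ whenever $\gamma\rho<1$.

These constants need not depend on the size of the MDP.
If $\mu$ is stationary for $\bar P$, then $\rho=1$.
In any MDP, the $\beta$-discounted visitation distribution $\mu=(1-\beta)\mu_0+\beta\mu\bar P$ of a fully supported $\mu_0$ has $\rho^2\le1/\beta$.
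For $\beta=\gamma$ this gives $\nu\le2/(1-\gamma)$.

\section{Normalized Successor Feature Models}\label{sec:sf}

A representation is a real matrix $\Phi\in\R^{|\cS|\times n}$ with rows $\phi(s)$.
The example above shows that expected features do not determine the distribution of features.
We therefore pass the prediction targets through a fixed nonlinear map.

\begin{definition}[Lift]
A \emph{lift} is a real analytic map $\sigma:\R^n\to\R^q$ such that any $n+1$ or fewer distinct points have linearly independent images, and such that $|\sigma(x)|\le1$, $|D\sigma(x)h|\le|h|$, and $|D^2\sigma(x)[h,h]|\le|h|^2$ for all $x$ and $h$.
The matrix $\sigma(\Phi)$ has rows $\sigma(\phi(s))$.
\end{definition}

Lemma~\ref{lem:lift} gives an explicit lift that depends only on $n$.
A model consists of reward weights $r_\phi^a\in\R^n$ and SF matrices $F^a\in\R^{n\times q}$.
For a weight $\alpha>0$, its loss is
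\begin{equation}\label{eq:lifted}
\cL_\sigma=\avg\Big(\norm{\Phi r_\phi^a-r^a}^2+\alpha\norm{\Phi F^a-\Psi^a\sigma(\Phi)}^2\Big).
\end{equation}
Gradients pass through every occurrence of $\Phi$, including the target.

\begin{definition}[Normalized Model]
A model is \emph{normalized} if
\begin{equation}\label{eq:normal}
\avg\Big(r_\phi^a(r_\phi^a)^\top+\alpha F^a(F^a)^\top\Big)=I_n .
\end{equation}
Equivalently, the block row $U=|\cA|^{-1/2}\big[(r_\phi^a)_a,\ (\sqrt\alpha F^a)_a\big]$ satisfies $UU^\top=I_n$.
\end{definition}

Unless stated otherwise, all losses are functions on the manifold of pairs $(\Phi,U)$ with $UU^\top=I_n$.
We use the norm $\norm{\cdot}$ for $\Phi$ and the Frobenius norm for $U$, and we write $\grad$ and $\Hess$ for the Riemannian gradient and Hessian.
A point is \emph{second-order stationary} if its gradient vanishes and its Hessian is positive semidefinite.
Every local minimum is such a point.

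\begin{theorem}[Local Minima are Model-Reductions]\label{thm:main}
Consider any finite MDP and any lift $\sigma$.
Let $\mu_\star$ be the smallest mass of a bisimulation class, and let $\alpha\le\mu_\star/(16\nu^2)$.
If $n\ge K$, then every second-order stationary point of $\cL_\sigma$ has zero loss and satisfies
\[
\Phi=\Phi_\star C\qquad\text{for some } C\in\R^{K\times n}\text{ of rank }K .
\]
Thus two states have equal features if and only if they are bisimilar, and the $K$ distinct feature vectors are linearly independent.
This remains true if the columns of $\Phi$ are restricted to a linear space $\cF\supseteq\cV_\star$.
If $n<K$, no representation and model have zero loss.
\end{theorem}

Intuitively, the normalization forces the model to use every feature with unit gain.
At a stationary point, $\Phi$ is then close to a linear image of its own prediction targets.
Forming these targets shrinks differences between bisimilar states, so such differences can be no larger than a fraction of the residual.
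If the residual is not zero, it must lie mostly in directions of $\cV_\star$ that the features miss.
Since $n\ge K$, some combinations of features are then nearly idle, and turning them towards the residual gives negative curvature.

The theorem assumes no symmetry, mixing, or genericity of the transitions.
The learner needs only an upper bound on $K$ and a lower bound on $\mu_\star$, such as $\min_s\mu(s)$.
The space $\cF$ covers encoders that are linear in given observations, and it need not be invariant under the transitions.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Robustness to Approximate Model-Reductions}

A small change in the transitions can destroy bisimilarity.
The next theorem shows that local minima still respect every good approximate reduction that fits into $n$ features.

\begin{theorem}[Approximate Model-Reductions]\label{thm:approx}
Let $\Phi_0$ be the partition matrix of any partition into at most $n$ blocks, each of mass at least $16\alpha\nu^2$.
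Suppose that for all actions and all $s,\tilde s$ in a common block,
\[
|r^a(s)-r^a(\tilde s)|\le\varepsilon_r\qquad\text{and}\qquad
\norm{(\Psi^a\Phi_0)(s)-(\Psi^a\Phi_0)(\tilde s)}_1\le\varepsilon_\psi .
\]
Let $Q$ replace each row of a matrix by its $\mu$-average over the block.
Then every second-order stationary point of $\cL_\sigma$ satisfies
\[
\sqrt{\cL_\sigma}\le32\sqrt{\varepsilon_r^2+\alpha\varepsilon_\psi^2}
\qquad\text{and}\qquad
\norm{\Phi-Q\Phi}\le12\sqrt{\varepsilon_r^2+\alpha\varepsilon_\psi^2}.
\]
\end{theorem}

\section{Connection to Linear Model Features}\label{sec:linear}

We now drop the lift and keep the normalization~\eqref{eq:normal}, with square matrices $F^a$.
Let $\cL_{\rm id}$ be the loss~\eqref{eq:lifted} with $\sigma(\Phi)$ replaced by $\Phi$, and let
\begin{align*}
\cL_{\rm TD}&=\avg\Big(\norm{\Phi r_\phi^a-r^a}^2+\alpha\norm{\Phi+\gamma P^a\Phi\bar F-\Phi F^a}^2\Big),\\
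\cL_{P}&=\avg\Big(\norm{\Phi r_\phi^a-r^a}^2+\alpha\norm{\Phi F^a-P^a\Phi}^2\Big).
\end{align*}
The loss $\cL_{\rm TD}$ is that of \citet{ll18}, with states weighted by $\mu$.
In $\cL_P$ the matrices $F^a$ form a one-step latent transition model.

\begin{theorem}[Linear Model Features]\label{thm:linear}
In each of the following cases, every second-order stationary point has zero loss, and its features span exactly $\cV_{\rm lin}$.
\begin{enumerate}
\item The loss is $\cL_{\rm id}$ with $\alpha\nu^2\le1/16$, or $\cL_P$ with $\alpha\rho^2\le1/16$, and $n\ge d$.
\item The loss is $\cL_{\rm TD}$ with $\alpha\nu^2\le1/16$ and $\gamma\rho<1$, and $n\ge87\big(\frac{1+\gamma\rho}{1-\gamma\rho}\big)^4d$.
\end{enumerate}
In particular, bisimilar states receive identical features.
\end{theorem}

Under the $\gamma$-discounted visitation distribution, the second case needs $O(d/(1-\gamma)^4)$ features in any MDP.
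Surplus features do not pick up irrelevant information: the rank of $\Phi$ is exactly $d$.

\subsection{Approximation at Long Horizons}

In $\cL_P$ the weight $\alpha$ acts as a discount factor.
A small $\alpha$ is harmless when the loss is exactly zero, but it gives distant rewards little weight in an approximate model.
We now allow $\alpha$ close to one and assume no exact reduction.
With actions drawn independently and uniformly, define
\begin{align*}
\mathrm{Err}&=\sum_{t\ge1}\alpha^{t-1}\,\mathbb{E}\,\norm{P^{a_1}\cdots P^{a_{t-1}}r^{a_t}-\Phi F^{a_1}\cdots F^{a_{t-1}}r_\phi^{a_t}}^2,\\
\mathrm{Opt}_k&=\min_{\dim\cV\le k}\ \sum_{t\ge1}\alpha^{t-1}\,\mathbb{E}\,\min_{f\in\cV}\norm{P^{a_1}\cdots P^{a_{t-1}}r^{a_t}-f}^2 .
\end{align*}
The first quantity is the error of rolling out the learned model.
The second is the error of the best $k$ features when they may use separate weights for every action sequence.
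It is a lower bound on the error of every $k$-dimensional linear model, including every abstract MDP with $k$ states.

\begin{theorem}[Near-Optimal Local Minima]\label{thm:horizon}
Consider any finite MDP with $\alpha\rho^2<1$, and let $H=1/(1-\rho\sqrt\alpha)$.
Let $k\ge1$, $\varepsilon\in(0,1)$, and $n\ge k+36kH^3/\varepsilon^2$.
Then every second-order stationary point of $\cL_P$ satisfies
\[
\sqrt{\cL_P}\le\frac{1+\varepsilon}{1-\varepsilon}\sqrt{\mathrm{Opt}_k}
\qquad\text{and}\qquad
\sqrt{\mathrm{Err}}\le H\,\frac{1+\varepsilon}{1-\varepsilon}\sqrt{\mathrm{Opt}_k}.
\]
\end{theorem}

Every $\alpha<1$ is covered in every MDP, because the $\sqrt\alpha$-discounted visitation distribution gives $H\le4/(1-\alpha)$.

\section{Learning Model-Reductions}\label{sec:learning}

\citet{ll18} interleave gradient steps with a change of basis obtained from $k$-means.
Algorithm~\ref{alg:gd} instead orthonormalizes the model after each step, and it contains no clustering routine.

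\begin{algorithm}[h]
\caption{Gradient Descent with a Normalized Model}\label{alg:gd}
\begin{algorithmic}
\STATE Choose a step size $\eta$, a matrix $\Phi$, and a model $U$ with $UU^\top=I$.
\LOOP
\STATE Compute the unconstrained gradients $G_\Phi$ and $G_U$ of the loss (for $\Phi$, in the norm $\norm{\cdot}$).
\STATE $\Phi\leftarrow\Phi-\eta G_\Phi$
\STATE $U\leftarrow U-\eta\big(G_U-\tfrac12(G_UU^\top+UG_U^\top)U\big)$
\STATE $U\leftarrow(UU^\top)^{-1/2}U$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence]\label{thm:gd}
\leavevmode
\begin{enumerate}
\item In the setting of any of Theorems~\ref{thm:main}--\ref{thm:horizon}, fix $c>0$.
For every sufficiently small $\eta>0$, Algorithm~\ref{alg:gd} converges to a second-order stationary point from almost every initialization with loss below $c$.
In the setting of Theorem~\ref{thm:main}, it therefore converges to the coarsest Model-Reduction.
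\item In the setting of Theorem~\ref{thm:horizon}, let $n\ge325kH^3$ and $\delta\in(0,1]$.
Starting from $\Phi=0$ and any normalized model, $O(H^4\delta^{-6})$ steps along the negative gradient or a least eigenvector of the Hessian reach a point with
\[
\sqrt{\mathrm{Err}}\le2H\sqrt{\mathrm{Opt}_k}+11H^2\sqrt k\,\delta .
\]
The constant in the number of steps is absolute.
\end{enumerate}
\end{theorem}

A common way to prevent collapse is to make the features orthonormal.
The next result shows that this is no substitute for normalizing the model.

\begin{proposition}\label{prop:bad}
For every $n$, $\alpha$, and $\gamma$ there is an MDP with $K=2$ and $d=1$ on which, without the constraint~\eqref{eq:normal}, each of $\cL_{\rm id}$, $\cL_{\rm TD}$, and $\cL_P$ has minimum zero but also has a local minimum whose features are independent of the reward.
The same holds if the columns of $\Phi$ are constrained to be orthonormal.
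\end{proposition}

\section{Transfer Guarantees}\label{sec:transfer}

Several training tasks on one state space can be pooled into a single MDP whose actions are pairs of a task and an action.
The Model-Reductions of the pooled MDP are the partitions that reduce every training task.
Theorem~\ref{thm:main} therefore recovers their coarsest common Model-Reduction.

\begin{corollary}\label{cor:transfer}
Let $\Phi$ come from a second-order stationary point for the pooled MDP, as in Theorem~\ref{thm:main} with $n\ge K$.
Let $M'$ be any MDP on the same states.
With $\Phi$ frozen and the model unconstrained, the loss $\cL_{\rm TD}$ of $M'$ is a convex quadratic.
Its minimum is zero if and only if the learned clusters are a Model-Reduction of $M'$.
In that case the optimal action-values of $M'$, and those of every policy that is constant on the clusters, are linear in $\Phi$.
\end{corollary}

\section{Discussion}

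The closest work is that of \citet{ll18,ll20}, who relate SFs to bisimulation and bound prediction errors in terms of the loss.
\citet{gelada} give related bounds for nonlinear latent models.
These results describe representations whose loss is already small.
\citet{lfl22} obtain a convergence theorem by replacing end-to-end gradient descent with partition refinement.
Refinement also computes the coarsest Model-Reduction of a known MDP in polynomial time \citep{givan}.
Our contribution is that local optimization of one smooth loss finds it as well.
We know of no earlier published guarantee of this kind.

Analyses of self-predictive learning mostly concern stop-gradient dynamics without rewards.
\citet{tang} characterize the features learned by one-step self-prediction for a symmetric transition matrix.
\citet{khetarpal} treat several actions whose matrices are symmetric and share their eigenvectors.
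\citet{voelcker} add a value loss, show that a good critical point exists, and leave its stability open.
Benign landscapes have been proved for objectives that recover canonical correlation subspaces \citep{arbel} and for linear autoregressive models \citep{sattar}.
Neither objective targets bisimulation.

Several ingredients come from elsewhere.
For $\cL_P$, condition~\eqref{eq:normal} is the output-normal form of system identification \citep{verhaegen}, and $\mathrm{Opt}_k$ is the eigenvalue tail of an observability Gramian.
A lift is a regular map in the sense of \citet{borsuk}, used here as a finite kernel mean embedding \citep{gretton}.
Our curvature arguments build on those for low-rank factorization \citep{baldi,ge}.
The idea that extra width compensates for poor conditioning is taken from \citet{zhang}.
Those theorems concern a convex function of the product of two factors.
They do not apply here, because our target moves with one of the factors.

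The results have limits.
We give no rate for exact recovery, and the distances between the learned clusters can be very small.
The losses contain squared expectations, so unbiased stochastic gradients need two independent continuations from a state.
Encoders are tabular or linear, and our explicit lift has $n^3(n+1)$ coordinates.
We do not know whether the extra width in Theorems~\ref{thm:linear} and~\ref{thm:horizon} is necessary.

\section{Conclusion}

Gradient descent on a normalized SF model with lifted targets recovers the coarsest Model-Reduction of every finite MDP, using the least number of features for which zero loss is possible.
When no exact reduction exists, all local minima still come with approximation guarantees.
In this sense, learning SFs by local optimization is a method for learning Model-Reductions.

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

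We view a matrix with rows indexed by states as a linear map into $\R^\cS$ with the $\mu$-weighted inner product.
Its adjoint is written $X^*$, and $\norm{X}$ is its Hilbert--Schmidt norm.
Projections in $\R^\cS$ are orthogonal for this inner product, and $Q^\perp=I-Q$.

\begin{lemma}\label{lem:lift}
Let $\omega_j=(1,j,\dots,j^{n-1})$.
For small enough $c>0$, the map with coordinates $c\tanh(\omega_j\cdot x)^i$, for $0\le i\le n$ and $1\le j\le n^3$, is a lift.
\end{lemma}
\begin{proof}
The coordinates are analytic, and they and their first two derivatives are bounded.
Take at most $n+1$ distinct points.
For each pair $x\ne x'$, the nonzero polynomial $j\mapsto\omega_j\cdot(x-x')$ has at most $n-1$ roots.
Since $\binom{n+1}{2}(n-1)<n^3$, some $\omega_j$ separates all the points.
The coordinates with this $j$ form a Vandermonde matrix with distinct nodes.
\end{proof}

\begin{lemma}\label{lem:inv}
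A subspace is invariant under all $P^a$ if and only if it is invariant under all $\Psi^a$.
\end{lemma}
\begin{proof}
In finite dimensions, invariance is preserved by sums, products, and inverses.
Apply this to the definition of $\Psi^a$ and to the identity $P^a=\gamma^{-1}(\Psi^a-I)\bar\Psi^{-1}$.
\end{proof}

\subsection{A Common Form for the Losses}

Each of our losses is a positive multiple of
\begin{equation}\label{eq:common}
\cL=\norm{\cK Z}^2,\qquad Z=\Phi U-B(\Phi),
\end{equation}
where $\cK$ is a fixed invertible linear operator on matrices.
For $\cL_\sigma$, the operator $\cK$ is the identity and
\begin{equation}\label{eq:B}
B(\Phi)=|\cA|^{-1/2}\big[(r^a)_a,\ (\sqrt\alpha\,\Psi^a\sigma(\Phi))_a\big].
\end{equation}
For $\cL_{\rm id}$ we omit $\sigma$, and for $\cL_P$ we also replace $\Psi^a$ by $P^a$.
The map $B$ is Lipschitz with constant $\sqrt\alpha\nu$ in the first two cases and $\sqrt\alpha\rho$ in the third.

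For $\cL_{\rm TD}$, put $X^a=\Phi F^a-\Psi^a\Phi$.
Since $\Psi^a=I+\gamma P^a\bar\Psi$,
\[
X^a-\gamma P^a\bar X=\Phi F^a-\gamma P^a\Phi\bar F-\Phi .
\]
Up to sign, the residual of $\cL_{\rm TD}$ is thus obtained from that of $\cL_{\rm id}$ by keeping the reward columns and applying $(X^a)_a\mapsto(X^a-\gamma P^a\bar X)_a$ to the rest.
This operator is within $\gamma\rho$ of the identity, because $\sum_a\norm{P^a\bar X}^2\le\rho^2\sum_a\norm{X^a}^2$.
For $\gamma\rho<1$, dividing it by $1-\gamma\rho$ gives an operator $\cK$ with
\begin{equation}\label{eq:chi}
\norm{X}\le\norm{\cK X}\le\chi\norm{X}\qquad\text{for all }X,
\end{equation}
where $\chi=(1+\gamma\rho)/(1-\gamma\rho)$.
For the other losses $\chi=1$.

Throughout, $N=I-U^\top U$ is the projection onto $\ker U$, and $W=\cK^*\cK Z$.

\begin{lemma}\label{lem:hess}
Let $J$ and $Y$ each have $j$ orthonormal columns, those of $J$ in $\R^n$ and those of $Y$ in $\ker U$.
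For any $\zeta\in\R^{|\cS|\times n}$, half the Hessian of~\eqref{eq:common} in the direction $(\zeta,JY^\top)$ equals
\begin{equation}\label{eq:hess}
\norm{\cK(\zeta U+\Phi JY^\top-DB(\Phi)\zeta)}^2+\ip{W}{2\zeta JY^\top-\Phi JJ^\top U-D^2B(\Phi)[\zeta,\zeta]}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(t)=\Phi+t\zeta$ and $U(t)=U+(\cos t-1)JJ^\top U+(\sin t)JY^\top$.
Since $UY=0$, we have $U(t)U(t)^\top=I$.
The normal space at $U$ consists of the matrices $SU$ with $S$ symmetric, so $U''(0)=-JJ^\top U$ is normal.
The Hessian is therefore the second derivative of $\cL$ along this curve.
Half of it is $\norm{\cK Z'(0)}^2+\ip{W}{Z''(0)}$, which is~\eqref{eq:hess}.
\end{proof}

\subsection{The Landscape at Minimal Width}

\begin{lemma}\label{lem:narrow}
Let $\cV\subseteq\cF\subseteq\R^\cS$ be subspaces with $\dim\cV\le n$, and let $Q$ be the projection onto $\cV$.
Suppose that $B$ is twice continuously differentiable and $\frac14$-Lipschitz, and that
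\begin{equation}\label{eq:curv}
\norm{B(0)}\cdot\norm{D^2B(\Phi)[\zeta,\zeta]}\le\tfrac12\norm{\zeta}^2
\end{equation}
for all $\Phi$ and all $\zeta$ with columns in $\cV$.
Let $(\Phi,U)$ be second-order stationary for $\norm{Z}^2$, with the columns of $\Phi$ restricted to $\cF$.
Then, with $e=\norm{Q^\perp B(Q\Phi)}$,
\[
\norm{Z}\le32e\qquad\text{and}\qquad\norm{Q^\perp\Phi}\le12e .
\]
\end{lemma}
\begin{proof}
Write $B=B(\Phi)$ and $\ell=\norm{Z}$.
Let $\Pi$ be the projection onto $\cF$, which commutes with $Q$.
Set $G=\Pi ZU^\top$ and $E=\Pi BN=-\Pi ZN$.
Then
\begin{equation}\label{eq:split}
\Phi=\Pi BU^\top+G,\qquad Z=GU-E-\Pi^\perp B,
\end{equation}
and the three terms of $Z$ are mutually orthogonal.

\emph{Step 1: first-order conditions.}
Stationarity in $\Phi$ says $G=\Pi\,DB(\Phi)^*Z$, so $\norm{G}\le\ell/4$.
Every $\Delta$ with $\Delta=\Delta N$ is tangent at $U$, so stationarity in $U$ gives $\Phi^*ZN=0$.
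Hence $\Phi^*E=0$.

By~\eqref{eq:split}, $\norm{\Phi}\le\norm{B}+\ell/4$.
Together with $\norm{B}\le\norm{B(0)}+\norm{\Phi}/4$, this gives $\norm{B}\le\frac43\norm{B(0)}+\ell/12$.
The matrix $E+\Pi^\perp B$ is an orthogonal projection of $B$, so $\ell\le\ell/4+\norm{B}$.
Therefore
\begin{equation}\label{eq:ell}
\ell\le2\norm{B(0)} .
\end{equation}
Similarly, $\norm{Q^\perp\Phi}\le\norm{Q^\perp B}+\ell/4$ and $\norm{Q^\perp B}\le e+\norm{Q^\perp\Phi}/4$.
Therefore
\begin{equation}\label{eq:off}
\norm{Q^\perp\Phi}\le\frac{4e+\ell}{3},\qquad\norm{Q^\perp B}\le\frac{4e}{3}+\frac{\ell}{12}.
\end{equation}
It now suffices to prove $\ell\le32e$.
Suppose that $\ell>32e$.
Then $\norm{Q^\perp B}\le\ell/8$, and the same bound follows for $\norm{\Pi^\perp B}$ and $\norm{Q^\perp E}$.
The orthogonal decomposition of $Z$ gives
\[
\norm{E}^2\ge\big(1-\tfrac1{16}-\tfrac1{64}\big)\ell^2=\tfrac{59}{64}\ell^2 .
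\]

\emph{Step 2: some features are nearly idle.}
Let $X=\Phi U+E$.
By~\eqref{eq:split}, $X=\Pi B+GU$, so $\norm{Q^\perp X}\le3\ell/8$.
Since $\Phi^*E=0$,
\[
X^*X=U^\top\Phi^*\Phi U+E^*E .
\]
The two summands are supported on the row space of $U$ and on $\ker U$, respectively.
Thus $X^*X$ has an orthonormal eigenbasis consisting of $n$ vectors $U^\top v_i$ and a basis of $\ker U$.
Select $n$ of these vectors with the largest eigenvalues.
Suppose that $j$ of the selected vectors lie in $\ker U$, and make them the columns of $Y$.
Exactly $j$ of the vectors $U^\top v_i$ are then not selected.
Make the corresponding $v_i$ the columns of $J$, and put $p=\norm{\Phi J}$.

The unselected eigenvalues sum to $p^2+\norm{E}^2-\norm{EY}^2$.
Because $\rank QX\le n$, the Eckart--Young theorem gives
\[
p^2+\norm{E}^2-\norm{EY}^2\le\norm{Q^\perp X}^2\le\tfrac9{64}\ell^2 .
\]
In particular $p^2\le\frac9{64}\ell^2$.
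Moreover, $f=\norm{QEY}$ satisfies
\[
f^2\ge\norm{EY}^2-\tfrac1{64}\ell^2\ge\tfrac{49}{64}\ell^2+p^2 .
\]
Consequently $f>0$, $\ell\le8f/7$, and $p^2/f^2\le9/58$, so that $p\le0.4f$.

\emph{Step 3: negative curvature.}
Apply Lemma~\ref{lem:hess} with $\zeta=\frac12QEYJ^\top$.
The columns of $\zeta$ lie in $\cV$, and $\norm{\zeta}=f/2$.
The matrices $\zeta U$ and $\Phi JY^\top$ are orthogonal, so the first term of~\eqref{eq:hess} is at most
\[
\Big(\sqrt{f^2/4+p^2}+f/8\Big)^2\le0.59f^2 .
\]
Here $W=Z$.
By~\eqref{eq:split}, together with $UY=0$ and $Q\Pi^\perp=0$,
\[
\ip{Z}{2\zeta JY^\top}=\ip{Z}{QEYY^\top}=-f^2 .
\]
Next, $|\ip{Z}{\Phi JJ^\top U}|=|\ip{G}{\Phi JJ^\top}|\le p\ell/4\le0.12f^2$.
Finally, \eqref{eq:curv} and~\eqref{eq:ell} give $|\ip{Z}{D^2B(\Phi)[\zeta,\zeta]}|\le\norm{\zeta}^2=0.25f^2$.
Hence~\eqref{eq:hess} is at most $-0.04f^2<0$, which contradicts second-order stationarity.
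\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $\cV$ be the space of functions that are constant on blocks, so that $Q$ is the projection onto $\cV$.
Let $b\le1$ be the smallest mass of a block.
The map~\eqref{eq:B} has Lipschitz constant at most $\sqrt\alpha\nu\le\sqrt b/4\le1/4$, and $\norm{B(0)}^2\le1+\alpha\nu^2\le17/16$.
If $\zeta$ is constant on blocks, then $\max_s|\zeta(s)|^2\le\norm{\zeta}^2/b$.
Therefore
\[
\norm{D^2B(\Phi)[\zeta,\zeta]}\le\sqrt\alpha\nu\Big(\sum_s\mu(s)|\zeta(s)|^4\Big)^{1/2}\le\tfrac14\norm{\zeta}^2,
\]
and~\eqref{eq:curv} holds.

We have $\sigma(Q\Phi)=\Phi_0C$ for a matrix $C$ whose rows have length at most one.
Two rows of $\Psi^a\Phi_0C$ from the same block thus differ by at most $\varepsilon_\psi$.
It follows that each row of $B(Q\Phi)$ is within $(\varepsilon_r^2+\alpha\varepsilon_\psi^2)^{1/2}$ of its block average.
This bounds $e$, and Lemma~\ref{lem:narrow} gives the claim, for any $\cF\supseteq\cV$.
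\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First consider any point with zero loss, for any $n$.
Partition the states by their feature vectors.
Let $k$ be the number of blocks and $\cV$ the space of functions that are constant on them.
Averaging $\Psi^a\sigma(\Phi)=\Phi F^a$ over actions gives $\bar\Psi\sigma(\Phi)=\Phi\bar F$.
Since $\bar\Psi$ is invertible,
\[
\min(k,n+1)\le\rank\sigma(\Phi)\le\rank\Phi\le\min(k,n),
\]
where the first inequality is the defining property of a lift.
Hence $k\le n$, and both $\Phi$ and $\sigma(\Phi)$ have column space $\cV$.
Zero loss now says that $\cV$ contains every $r^a$ and is invariant under every $\Psi^a$.
By Lemma~\ref{lem:inv}, the partition is a Model-Reduction.
Thus $\cV\supseteq\cV_\star$ and $n\ge k\ge K$, which proves the last claim.

Now let $n\ge K$.
By Lemma~\ref{lem:inv}, the bisimulation classes satisfy the hypotheses of Theorem~\ref{thm:approx} with $\varepsilon_r=\varepsilon_\psi=0$.
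So every second-order stationary point, with or without the restriction to $\cF$, has zero loss and has its columns in $\cV_\star$.
By the first paragraph, these columns span $\cV_\star$.
\end{proof}

\subsection{The Landscape at Larger Width}

For $\delta\in[0,1]$, call a point \emph{$\delta$-stationary} if $\norm{\grad\cL}\le\delta$ and $\Hess\cL\succeq-\delta^2I$.

\begin{lemma}\label{lem:wide}
Let $\cL$ be as in~\eqref{eq:common} and~\eqref{eq:chi}, with $B(\Phi)=[R,(T^a\Phi)_a]$.
Suppose that $\sum_a\norm{T^af}^2\le\theta^2\norm{f}^2$ for all $f$, where $\theta<1$, and let $H=1/(1-\theta)$.
Let $\Gamma$ be the positive semidefinite solution of
\[
\Gamma=RR^*+\sum_aT^a\Gamma(T^a)^*,
\]
and let $\tau$ be the sum of its eigenvalues other than the $k$ largest.
If $k\ge1$, $\varepsilon\in(0,1)$, and $n\ge k+36\chi^4kH^3/\varepsilon^2$, then every $\delta$-stationary point satisfies
\[
(1-\varepsilon)\sqrt{\cL}\le(\chi+\varepsilon)\sqrt\tau+\big(H+6\chi^2\sqrt{kH}\big)\delta .
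\]
\end{lemma}
\begin{proof}
The map $X\mapsto\sum_aT^aX(T^a)^*$ preserves the semidefinite order and multiplies the trace of a positive semidefinite operator by at most $\theta^2$.
So $\Gamma$ is the convergent sum of the iterates of this map on $RR^*$.
Let $Q$ be the projection onto $k$ leading eigenvectors of $\Gamma$, or $Q=I$ if $k\ge|\cS|$.
Put $\ell=\sqrt\cL$, which we may assume to be positive.
Then $\norm{Z}\le\ell$ and $\norm{W}\le\chi\ell$.

\emph{Step 1: comparison features.}
The map $X\mapsto B(X)U^\top$ is a $\theta$-contraction.
Let $\Phi^\circ$ be its fixed point, let $B^\circ=B(\Phi^\circ)$, and let $Z^\circ=\Phi^\circ U-B^\circ=-B^\circ N$.
Put $\Gamma^\circ=B^\circ(B^\circ)^*$.
Since $\Phi^\circ(\Phi^\circ)^*\preceq\Gamma^\circ$, we have
\[
\Gamma^\circ\preceq RR^*+\sum_aT^a\Gamma^\circ(T^a)^* .
\]
Iterating gives $\Gamma^\circ\preceq\Gamma$.
Thus $\norm{Q^\perp B^\circ}^2\le\tau$, and so
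\begin{equation}\label{eq:tail}
\norm{Q^\perp\Phi^\circ}\le\sqrt\tau,\qquad\norm{Q^\perp Z^\circ}\le\sqrt\tau .
\end{equation}

Let $\xi=\Phi-\Phi^\circ$ and $\Xi=B(\Phi)-B^\circ=DB(\Phi)\xi$, so that $\norm{\Xi}\le\theta\norm{\xi}$.
Then
\[
Z=Z^\circ+\xi U-\Xi,\qquad \xi=ZU^\top+\Xi U^\top,\qquad Z^\circ=ZN+\Xi N .
\]
The second identity gives $\norm{\xi}\le H\ell$.
With $x=\norm{\xi}$ and $w=\norm{ZU^\top}$, it also gives
\[
\norm{\Xi N}^2=\norm{\Xi}^2-\norm{\Xi U^\top}^2\le\theta^2x^2-(x-w)^2\le\frac{\theta^2w^2}{1-\theta^2},
\]
where the last step maximizes over $x$.
Since $\norm{ZN}^2+w^2=\norm{Z}^2$, the third identity and Cauchy--Schwarz give $\norm{Z^\circ}\le\norm{Z}/\sqrt{1-\theta^2}\le\sqrt H\ell$.

\emph{Step 2: the gradient.}
Let $\lambda$ be the largest singular value of $QWN$.
The derivative of $\cL$ in the direction $(\xi,0)$ is $2\ip{W}{\xi U-\Xi}$, so $|\ip{W}{\xi U-\Xi}|\le\delta H\ell$.
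The matrix $QZ^\circ$ has rank at most $k$, so its nuclear norm is at most $\sqrt{kH}\ell$.
We have
\[
\ell^2=\ip{W}{Z}=\ip{QWN}{QZ^\circ}+\ip{W}{Q^\perp Z^\circ}+\ip{W}{\xi U-\Xi}.
\]
Bounding the three terms and dividing by $\ell$ gives
\begin{equation}\label{eq:first}
\ell\le\lambda\sqrt{kH}+\chi\sqrt\tau+H\delta .
\end{equation}

\emph{Step 3: the Hessian.}
Let $u=(H\ell+\sqrt\tau)/\sqrt{n-k}$ and $b=u+\delta$.
We claim that $\lambda\le6\chi^2b$.
We may assume $\lambda>0$.
Choose unit vectors $z$ in the range of $Q$ and $y\in\ker U$ with $\ip{z}{Wy}=\lambda$.
Since $\rank Q\Phi^\circ\le k$, there are orthonormal vectors $v_1,\dots,v_{n-k}$ in its kernel.
For these, $\Phi v_i=(\xi+Q^\perp\Phi^\circ)v_i$.
By~\eqref{eq:tail} and the bounds on $\xi$ and $W$,
\[
\frac1{n-k}\sum_i\norm{\Phi v_i}^2\le u^2,\qquad\frac1{n-k}\sum_i\norm{WU^\top v_i}^2\le\chi^2u^2 .
\]
Apply Lemma~\ref{lem:hess} with $J=v_i$, $Y=y$, and $\zeta=-bzv_i^\top$.
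This direction has squared length $b^2+1$, and $D^2B=0$, so
\[
-\delta^2(b^2+1)\le\chi^2(2b+\norm{\Phi v_i})^2-2b\lambda+\norm{\Phi v_i}\norm{WU^\top v_i}.
\]
Averaging over $i$, and using $u\le b$ and $\delta\le\min(b,1)$, gives
\[
2b\lambda\le\chi^2(2b+u)^2+\chi u^2+\delta^2(b^2+1)\le12\chi^2b^2 .
\]
This proves the claim.
The assumption on $n$ gives $6\chi^2\sqrt{kH}\,u\le\varepsilon(\ell+\sqrt\tau)$.
Substituting into~\eqref{eq:first} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $Q$ be the projection onto $\cV_{\rm lin}$.
In all cases $B$ is affine and $\frac14$-Lipschitz.
By Lemma~\ref{lem:inv}, $Q^\perp B(Q\Phi)=0$ for every $\Phi$.

In the first case, Lemma~\ref{lem:narrow} gives $Z=0$.
In the second case, apply Lemma~\ref{lem:wide} with $\theta=1/4$, $k=d$, and $\delta=0$.
The range of $\Gamma$ lies in $\cV_{\rm lin}$, so $\tau=0$.
Since $36(4/3)^3<86$ and $n-d\ge86\chi^4d$, the width condition holds for some $\varepsilon<1$.
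Again $Z=0$.

Now $\Phi=B(\Phi)U^\top$ implies $\norm{Q^\perp\Phi}\le\norm{Q^\perp B(\Phi)}\le\frac14\norm{Q^\perp\Phi}$.
So the columns of $\Phi$ lie in $\cV_{\rm lin}$.
By $Z=0$ and Lemma~\ref{lem:inv}, their span is closed, so it equals $\cV_{\rm lin}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Take $\chi=1$, $R=|\cA|^{-1/2}[(r^a)_a]$, $T^a=\sqrt{\alpha/|\cA|}\,P^a$, and $\theta=\rho\sqrt\alpha$.
Let $A_0$ have no columns, and let $A_t=[R,(T^aA_{t-1})_a]$.
The columns of $A_t$ are the vectors
\[
\alpha^{(i-1)/2}|\cA|^{-i/2}P^{a_1}\cdots P^{a_{i-1}}r^{a_i},\qquad i\le t,
\]
and $A_tA_t^*\to\Gamma$.
Hence $\mathrm{Opt}_k$ is the minimum of $\operatorname{tr}(Q^\perp\Gamma)$ over projections $Q$ of rank at most $k$, which is $\tau$.
Lemma~\ref{lem:wide} with $\delta=0$ gives the first bound.

For the second bound, let $O_0$ have $n$ rows and no columns.
Define
\[
D_t=\operatorname{diag}(I,O_{t-1},\dots,O_{t-1}),\qquad O_t=UD_t,
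\]
where the identity acts on the reward columns and there is one further block per action.
By induction, $D_t$ and $O_t$ have operator norm at most one.
The columns of $\Phi O_t$ are the model's predictions of the columns of $A_t$, and
\[
\Phi O_t-A_t=ZD_t+\big[0,\ (T^a(\Phi O_{t-1}-A_{t-1}))_a\big].
\]
Thus $\norm{\Phi O_t-A_t}\le\norm{Z}+\theta\norm{\Phi O_{t-1}-A_{t-1}}$.
Letting $t\to\infty$ shows that every normalized model satisfies
\begin{equation}\label{eq:rollout}
\sqrt{\mathrm{Err}}\le H\sqrt{\cL_P},
\end{equation}
which gives the second bound.
\end{proof}

\subsection{Convergence, Spurious Minima, and Transfer}

We use two known results.
The first is the gradient inequality of \citet{loj}: near any point $x_\infty$, a real analytic function satisfies $\norm{\grad\cL(x)}\ge c_0|\cL(x)-\cL(x_\infty)|^{1-\kappa}$ for some $c_0>0$ and $\kappa\in(0,1)$.
The second is Theorem~2 of \citet{lee}: if a $C^1$ map of a manifold into itself has an invertible differential everywhere, then the initial points whose iterates converge to an unstable fixed point have measure zero.
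A fixed point is unstable if the differential there has an eigenvalue of modulus greater than one.

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
In every setting $B$ has a Lipschitz constant $\theta<1$, so
\begin{equation}\label{eq:compact}
\norm{\Phi}=\norm{\Phi U}\le\norm{Z}+\norm{B(0)}+\theta\norm{\Phi}.
\end{equation}
All sublevel sets of $\cL$ are therefore compact.
For a tangent vector $(\zeta,\Delta)$, consider the curve
\begin{equation}\label{eq:retract}
t\mapsto\big(\Phi+t\zeta,\ (I+t^2\Delta\Delta^\top)^{-1/2}(U+t\Delta)\big).
\end{equation}
It lies on the manifold, has initial velocity $(\zeta,\Delta)$, and has normal initial acceleration $(0,-\Delta\Delta^\top U)$.

\emph{Part 1.}
One step $g$ of Algorithm~\ref{alg:gd} follows~\eqref{eq:retract} in the direction $-\grad\cL$ for time $\eta$.
It depends smoothly on the point and on $\eta$, and it is the identity for $\eta=0$.
By compactness, for all small $\eta$ and all $x$ with $\cL(x)\le c$, the differential $Dg(x)$ is invertible and
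\[
\cL(g(x))\le\cL(x)-\tfrac\eta2\norm{\grad\cL(x)}^2,\qquad\norm{g(x)-x}\le2\eta\norm{\grad\cL(x)} .
\]
So $g$ maps the open set $\{\cL<c\}$ into itself, and the gradients at the iterates $x_i$ tend to zero.

Convergence follows by the argument of \citet{absil}.
Let $x_\infty$ be an accumulation point, and let $h_i=\cL(x_i)-\cL(x_\infty)$, which decreases to zero.
If some $h_i$ is zero, the iterates are constant from then on.
Otherwise, whenever $x_i$ is near $x_\infty$, concavity and the gradient inequality give
\[
h_i^\kappa-h_{i+1}^\kappa\ge\kappa h_i^{\kappa-1}(h_i-h_{i+1})\ge\tfrac{\kappa c_0}{4}\norm{x_{i+1}-x_i}.
\]
Summing shows that once an iterate is close enough to $x_\infty$, the remaining path stays near $x_\infty$ and has finite length.
Thus $x_i\to x_\infty$, and $x_\infty$ is a critical point.
There $Dg=I-\eta\Hess\cL$, so $x_\infty$ is unstable unless it is second-order stationary.
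The theorem of \citet{lee} now gives the claim.

\emph{Part 2.}
Initially $\cL_P\le1$.
On this sublevel set, \eqref{eq:compact} gives $\norm{\Phi}\le2H$.
For a unit tangent vector and $t\in[0,1]$, the model component of~\eqref{eq:retract} and its first three derivatives are bounded in operator norm by an absolute constant.
So the second and third derivatives of $\cL_P$ along the curve are bounded by some $M=O(H^2)$, with $M\ge1$.

If $\norm{\grad\cL_P}>\delta$, follow the normalized negative gradient for time $\delta/M$.
This lowers the loss by at least $\delta^2/(2M)$.
Otherwise, if the least eigenvalue of the Hessian is below $-\delta^2$, follow a corresponding unit eigenvector for time $\delta^2/M$, with its sign chosen so that the first derivative is not positive.
This lowers the loss by at least $\delta^6/(3M^2)$.
After at most $3M^2\delta^{-6}$ steps, the point is $\delta$-stationary.
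Lemma~\ref{lem:wide} with $\varepsilon=1/3$ gives $\sqrt{\cL_P}\le2\sqrt{\mathrm{Opt}_k}+11H\sqrt k\,\delta$, and~\eqref{eq:rollout} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bad}]
Let $\cS=\{-1,1\}\times\{1,\dots,n\}$, with $\mu$ uniform.
There is one action, which resamples the first coordinate uniformly and keeps the second.
Let $u(x,y)=x$ and $r=cu$, where $0<c\le1$ and $c^2\le\alpha\gamma^2/2$.
Then $P$ is self-adjoint, $Pu=0$, and $\Psi u=u$.
Also $K=2$ and $d=1$.
Zero loss is attained by the feature $u$ together with $n-1$ orthonormal functions of $y$.

Now let the columns of $\Phi$ be an orthonormal basis of the functions of $y$, and let $r_\phi=0$.
Take $F=I$ for $\cL_P$ and $F=I/(1-\gamma)$ for the other two losses.
The loss at this point is $c^2$.
Put $F'=F$ for $\cL_P$ and $F'=F-I$ otherwise.
In a neighbourhood of the point, $\Phi^*\Phi\succeq I/2$ and all singular values of $F'$ are at least $\gamma$.
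With $h=\Phi^*u$, least squares gives
\[
\norm{\Phi r_\phi-r}^2\ge c^2\big(1-h^\top(\Phi^*\Phi)^{-1}h\big)\ge c^2(1-2|h|^2).
\]
For each of the three losses, applying $u^*$ to the second residual gives $\pm h^\top F'$.
So the loss in this neighbourhood is at least $c^2+(\alpha\gamma^2-2c^2)|h|^2\ge c^2$.
The point is a local minimum, and it remains one when the features are constrained to be orthonormal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
By Theorem~\ref{thm:main}, the column space $\cV$ of $\Phi$ consists of all functions that are constant on the clusters.
With $\Phi$ frozen, the residuals are affine in the model, so the loss is a convex quadratic and attains its minimum.
The map $(X^a)_a\mapsto(X^a-\gamma P^a\bar X)_a$ is injective because $I-\gamma\bar P$ is invertible.
Hence $\cL_{\rm TD}$ vanishes exactly when $\cL_{\rm id}$ does.
By Lemma~\ref{lem:inv}, this is possible exactly when $\cV$ is closed for $M'$.
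In that case the Bellman optimality operator preserves $\cV$, and so does the Bellman operator of any policy that is constant on the clusters.
Their fixed points $v$ lie in $\cV$, and so do the action-values $r^a+\gamma P^av$.
\end{proof}

\end{document}
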